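\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\Rm}{{\bf R}}
\newcommand{\Xm}{{\bf X}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{FemtoCaching without Pipage Rounding:\\
A Short Proof of the Placement Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a FemtoCaching network, helper stations store files of equal size so that
nearby users can avoid a slower base station. The placement problem is to
maximize the expected downloading delay saved by the helpers. When all helper
links have the same delay and each user reaches at most $d$ helpers,
Shanmugam, Golrezaei, Dimakis, Molisch and Caire obtained a deterministic
$1-(1-1/d)^d$ approximation from a linear program and pipage rounding. We give
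a simpler proof, with the same ratio and running time bound. Their objective
is affine in the contents of any one cache. Hence, once the linear program is
solved, it is enough to visit each helper once and let it keep its
highest-scoring files. The proof also covers unequal helper delays, with a
linear program at most $d$ times larger. We add short proofs of their results
on NP-hardness, greedy placement and coded placement.
\end{abstract}

\section{Introduction}

Small wireless cells often have ample storage and little backhaul capacity.
The FemtoCaching architecture of Shanmugam \emph{et al.} \cite{femto} uses
them as \emph{helpers} that hold popular files close to the users. An isolated
helper should simply hold the most popular files. When coverage areas overlap,
a copy at one helper lowers the value of a copy at another, and the best joint
placement is NP-hard to find.

The strongest guarantee in \cite{femto}, which we take as its main theorem, is
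the following. Consider $U$ users, $H$ helpers and $F$ files. Suppose that
each user reaches at most $d$ helpers, and that all helper links have one
common delay, smaller than the base station delays. Then a deterministic
algorithm finds a placement of whole files that saves at least the fraction
\[
c_d = 1-(1-1/d)^d \;\geq\; 1-1/e
\]
of the delay saved by the best such placement. It runs in time
$O((U+H)^{3.5}F^{3.5})$. Here and below, as in \cite{femto}, running times
omit factors that depend on the bit length of the input.

Most of the original proof concerns the rounding of a fractional placement. We
show that the rule for an isolated helper already does this rounding,
provided that popularity is discounted by what the other helpers hold.

\subsection{Prior Work}

The proof in \cite{femto} applies the pipage rounding theorem of Ageev and
Sviridenko \cite{pipage}, restated there as Theorem~1. It repeatedly finds a
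path or cycle of fractional variables, splits it into two matchings, and
shifts mass between them. A convexity lemma shows that nothing is lost, while
feasibility and termination are quoted from \cite{pipage}.

The simplest later proofs that we know take one of two routes. The first, in
Ioannidis and Yeh \cite[Sec.~4]{iy}, restricts pipage rounding to two
fractional entries of one cache at a time. That paper also handles unequal
delays, with ratio $1-1/e$, through the telescoping sum that we use in
(\ref{eq:g}). The second route samples each cache independently with
prescribed marginals, for instance by Madow's systematic sampling
\cite{madow}; see \cite{bg,iy,leadcache,mhaisen}. Earlier, Fleischer \emph{et
al.} \cite{fgms} sampled cache contents from a configuration linear program.
For related coverage problems, the recent work \cite{flz} combines a
Carath\'eodory decomposition with swap rounding.

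The work closest to our rounding step is that of Avrachenkov, Goseling and
Serbetci \cite[Lemma~1 and Theorem~2]{ags}. They observe that the miss
probability is linear in one cache, so that a best response keeps the
top-scoring files. They iterate best responses to reach a Nash equilibrium.
We use their update for a single pass, started from the solution of the linear
program. Rounding a blockwise affine function one block at a time is itself a
standard device, a form of the method of conditional expectations; see
\cite[App.~B]{bx} for a recent use. We retain the relaxation of \cite{femto},
and the scalar inequality (\ref{eq:gw}), which is due with its proof to
Goemans and Williamson \cite{gw}. Our contribution is the shorter proof
obtained by combining these ingredients.

\subsection{Contributions}

\begin{itemize}
\item Main theorem: Section~\ref{sec:main} proves the ratio $c_d$ using only
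formulas (\ref{eq:g}) and (\ref{eq:affine}). Even two-entry pipage rounding
must find a partner for each fractional entry, choose a feasible step, compare
two endpoints and prove termination. Sampling must construct a distribution on
feasible caches, verify its marginals and then be derandomized. Our proof has
none of these steps. Its only external result is the running time of linear
programming, which \cite{femto} also uses.
\item Companion results: Sections~\ref{sec:hard}, \ref{sec:greedy} and
\ref{sec:coded} recover NP-hardness, the greedy ratio $1/2$ and the linear
program for coded placement, by standard arguments. The main theorem does not
depend on them.
\end{itemize}

\section{Caching model and assumptions}

We use the model of \cite{femto}. The $F$ files have unit size, and each user
requests file $f$ with probability $P_f$. Each helper $h\in\{1,\ldots,H\}$ has
room for $M$ files, where $M$ is an integer with $1\le M\le F$. The base
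station holds every file and serves user $u$ with delay $\omega_{0,u}$. User
$u$ also reaches at most $d$ helpers, where $1\le d\le H$. Such a helper $h$
serves it with delay $\omega_{h,u}\le\omega_{0,u}$. In the \emph{equal-delay
case}, $\omega_{h,u}$ is the same on all helper links. All data are rational.

A \emph{placement} is a matrix $\Rm=[\rho_{f,h}]\in[0,1]^{F\times H}$ whose
column sums are at most $M$. It is \emph{uncoded} if its entries are $0$ or
$1$, and we then write it as $\Xm=[x_{f,h}]$. Under an uncoded placement, each
user obtains its file from the fastest reachable source that holds it. The
\emph{saving} is $\sum_u(\omega_{0,u}-\bar D_u)$, where $\bar D_u$ is the
expected delay of user $u$. Let $\Xm^*$ be an uncoded placement of maximum
saving, and let $\OPT$ be that saving.

\section{Uncoded content placement}\label{sec:uncoded}

List the helpers of user $u$ as $h_1,\ldots,h_k$, with delays
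$t_1\le\cdots\le t_k$, and put $t_{k+1}=\omega_{0,u}$. For $1\le j\le k$, give
the set $S=\{h_1,\ldots,h_j\}$ the weight $w_S=t_{j+1}-t_j$. If $h_i$ is the
first helper holding $f$, a request for $f$ saves $t_{k+1}-t_i$. This is the
total weight of those sets that contain a holder of $f$. If no helper of $u$
holds $f$, both quantities are zero.

Collect the sets of positive weight from all users, with repetitions, in a
list $\Sc$ of length $n$. Then $n\le dU$. In the equal-delay case only $j=k$
contributes, so $n\le U$. The saving of $\Xm$ is $g(\Xm)$, where
\begin{equation}\label{eq:g}
g(\Rm)=\sum_{S\in\Sc}\sum_{f=1}^F w_SP_f
\Big[1-\prod_{h\in S}(1-\rho_{f,h})\Big].
\end{equation}
Each product involves at most one entry of each column. Therefore, if $\Rm'$
and $\Rm$ differ only in column $h$, then
\begin{equation}\label{eq:affine}
g(\Rm')-g(\Rm)=\sum_{f=1}^F a_{f,h}(\Rm)\,(\rho'_{f,h}-\rho_{f,h}),
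\qquad
a_{f,h}(\Rm)=P_f\sum_{S\ni h}w_S\prod_{i\in S\setminus\{h\}}(1-\rho_{f,i}).
\end{equation}
We call $a_{f,h}(\Rm)\ge0$ the \emph{score} of file $f$ at helper $h$.

\subsection{Computational intractability}\label{sec:hard}

Deciding whether a simple graph has a cut with at least a given number of
edges is NP-complete \cite{gjs}. We apply the two-file construction of
\cite{femto} to this problem.

\begin{lemma}\label{lem:hard}
Given $Q$, deciding whether $\OPT\ge Q$ is NP-complete, even in the
equal-delay case with $F=d=2$ and $M=1$.
\end{lemma}

\begin{IEEEproof}
An uncoded placement is a certificate. Given a graph, take its vertices as
helpers and its edges as users, each reaching its two endpoints. Let
$P_1=P_2=1/2$, with helper delay $1$ and base station delay $2$. Filling an
empty cache does no harm, so we may assume that each helper holds exactly one
file. A user then saves $1$ if its two helpers hold different files, and $1/2$
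otherwise. Hence $2\,\OPT-U$ is the size of a maximum cut.
\end{IEEEproof}

\subsection{Greedy approximation}\label{sec:greedy}

The greedy algorithm starts with empty caches. Until all caches are full, it
stores the feasible new copy $(f,h)$ of largest gain. By (\ref{eq:affine}),
this gain is the current score. The analysis below is the classical charging
argument for the bound of Fisher, Nemhauser and Wolsey \cite{fnw}.

\begin{lemma}
The greedy placement $\Xm$ satisfies $g(\Xm)\ge\OPT/2$.
\end{lemma}

\begin{IEEEproof}
Let $G_h$ be the total gain of the $M$ steps that fill helper $h$. If
$x_{f,h}=0$, then $(f,h)$ was a candidate in each of those steps. Scores never
increase as copies are added, so $a_{f,h}(\Xm)\le G_h/M$.

Suppose that a term $(S,f)$ of (\ref{eq:g}) is counted by $\Xm^*$ but not by
$\Xm$. Then some $h\in S$ has $x^*_{f,h}=1$ and $x_{f,h}=0$, and the term
contributes its full weight $w_SP_f$ to $a_{f,h}(\Xm)$. Since $\Xm^*$ has at
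most $M$ ones in each column,
\[
\OPT-g(\Xm)\le\sum_{(f,h):\;x^*_{f,h}>x_{f,h}}a_{f,h}(\Xm)
\le\sum_hG_h=g(\Xm).
\]
\end{IEEEproof}

There are $MH$ steps, each comparing at most $FH$ gains. A gain costs $O(U)$
operations if the current delay of every user for every file is stored. The
total is $O(F^2H^2U)$.

\subsection{Improved approximation ratio}\label{sec:main}

Algorithm~\ref{alg:pass} starts from the relaxation
\[
L(\Rm)=\sum_{S\in\Sc}\sum_{f=1}^F w_SP_f
\min\Big\{1,\sum_{h\in S}\rho_{f,h}\Big\},
\]
which agrees with $g$ on uncoded placements.

\begin{algorithm}[ht]
\caption{One-pass placement}\label{alg:pass}
\begin{algorithmic}
\STATE Find a placement $\Rm^*$ that maximizes $L$, and set $\Rm=\Rm^*$.
\FOR{$h=1,\ldots,H$}
\STATE Replace column $h$ of $\Rm$ by the indicator vector of $M$ files with
the largest scores $a_{f,h}(\Rm)$.
\ENDFOR
\STATE Return $\Xm=\Rm$.
\end{algorithmic}
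\end{algorithm}

\begin{theorem}\label{thm:main}
If each user reaches at most $d$ helpers, none slower than the base station,
then Algorithm~\ref{alg:pass} returns an uncoded placement $\Xm$ with
\begin{equation}\label{eq:chain}
g(\Xm)\;\overset{(a)}{\ge}\;g(\Rm^*)\;\overset{(b)}{\ge}\;c_d\,L(\Rm^*)
\;\overset{(c)}{\ge}\;c_d\,\OPT .
\end{equation}
It runs in time $O((U+H)^{3.5}F^{3.5})$ in the equal-delay case, and
$O((dU+H)^{3.5}F^{3.5})$ in general.
\end{theorem}

\begin{IEEEproof}
Every column of $\Xm$ is binary with $M$ ones, so $\Xm$ is an uncoded
placement.

(a) Over vectors in $[0,1]^F$ with sum at most $M$, a linear form with
nonnegative coefficients is maximized by putting ones on its $M$ largest
coefficients. By (\ref{eq:affine}), no step of the loop decreases $g$.

(b) Fix $S$ and $f$, and let $m=\min\{1,\sum_{h\in S}\rho^*_{f,h}\}$. Then
\begin{equation}\label{eq:gw}
\prod_{h\in S}(1-\rho^*_{f,h})\;\le\;(1-m/d)^d\;\le\;1-c_d\,m .
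\end{equation}
The first inequality is the arithmetic--geometric mean inequality: after
padding with ones, there are $d$ nonnegative factors with sum at most $d-m$.
The second holds because $(1-m/d)^d$ is convex in $m$ on $[0,1]$ and equals
$1-c_dm$ at both endpoints. Subtract (\ref{eq:gw}) from $1$ and sum with
weights $w_SP_f$.

(c) We have $L(\Rm^*)\ge L(\Xm^*)=g(\Xm^*)=\OPT$.

To compute $\Rm^*$, replace each minimum in $L$ by a variable
$z_{S,f}\in[0,1]$ with $z_{S,f}\le\sum_{h\in S}\rho_{f,h}$. This gives a
linear program with $N=(n+H)F$ variables and $O(N)$ constraints. Such a
program is solved exactly in time $O(N^{3.5})$, up to bit-length factors
\cite{karmarkar}. The loop takes $O(d^2nF)$ operations to compute scores and
$O(HF\log F)$ to sort them, which is within the same bound since $d\le H$.
Finally, $n\le U$ in the equal-delay case and $n\le dU$ in general.
\end{IEEEproof}

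\section{Coded content placement}\label{sec:coded}

In the coded model of \cite{femto}, each file is encoded separately with an
ideal MDS rateless code, and helper $h$ stores an amount $\rho_{f,h}$ of the
coded symbols of file $f$. Any total amount $1$ suffices to decode. A user
collects symbols from its helpers, fastest first, and takes the remainder from
the base station.

\begin{lemma}\label{lem:coded}
The saving of a coded placement $\Rm$ is $L(\Rm)$. Hence the total expected
delay is convex in $\Rm$, and the linear program of Theorem~\ref{thm:main}
minimizes it.
\end{lemma}

\begin{IEEEproof}
Fix $u$ and $f$, with $h_j$ and $t_j$ as in Section~\ref{sec:uncoded}. The
first $j$ helpers supply the amount
$m_j=\min\{1,\sum_{i\le j}\rho_{f,h_i}\}$, where $m_0=0$. The delay is
\[
\sum_{j=1}^k t_j(m_j-m_{j-1})+t_{k+1}(1-m_k)
=\omega_{0,u}-\sum_{j=1}^k(t_{j+1}-t_j)\,m_j .
\]
Multiplying by $P_f$ and summing over $u$ and $f$ gives
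$\sum_u\omega_{0,u}-L(\Rm)$. Each term of $L$ is concave.
\end{IEEEproof}

The indices with $m_j=1$ form a final segment of $\{1,\ldots,k\}$. The delay
above is therefore the maximum of $k+1$ affine functions, one for each choice
of that segment. This gives the form of the program used in \cite{femto}, with
$(U+H)F$ variables and $O((dU+H)F)$ constraints.

\textbf{Remark}: By Lemma~\ref{lem:coded} and (\ref{eq:chain}),
Algorithm~\ref{alg:pass} attains the fraction $c_d$ of the best \emph{coded}
saving. For this comparison the constant cannot be improved, as an integrality
gap example of the usual kind shows. Let $F=d$, $M=1$ and $P_f=1/d$, with
helper delay $1$ and base station delay $2$. Create one user for each of the
$H^d$ ordered $d$-tuples of helpers, reaching the entries of that tuple. If a
fraction $q_f$ of the helpers holds file $f$, then $\sum_fq_f\le1$, and by
concavity the uncoded saving is
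\[
\frac{H^d}{d}\sum_{f=1}^d\big[1-(1-q_f)^d\big]\le c_dH^d .
\]
The coded placement $\rho_{f,h}=1/d$ saves at least $H(H-1)\cdots(H-d+1)$,
which is asymptotic to $H^d$ as $H\to\infty$.

\section{Numerical example}

Apply the construction of Lemma~\ref{lem:hard} to a triangle. The placement
$\Rm^*$ with all entries $1/2$ maximizes $L$, with $L(\Rm^*)=3$ and
$g(\Rm^*)=9/4$. Helper~1 sees the scores $(1/2,1/2)$ and keeps, say, file~1.
Helper~2 then sees $(1/4,3/4)$ and keeps file~2, which raises $g$ to $5/2$.
Helper~3 sees $(1/2,1/2)$ and keeps either file. The final saving is $5/2$,
which is optimal because a maximum cut of a triangle has two edges.

\section{Conclusion}

Each capacity constraint of the placement problem concerns one helper, and the
objective $g$ is affine in the variables of that helper. A fractional
placement can therefore be rounded one whole cache at a time without
decreasing $g$. Together with one scalar inequality, this proves the
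$1-(1-1/d)^d$ guarantee of \cite{femto}.

\end{document}
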